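# Nearly Minimax Classification by Gaussians with Flexible Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regularization scheme that minimizes the penalized empirical error jointly over a function and over the variances, or the whole covariance, of a Gaussian kernel. For Lipschitz losses that allow clipping, we prove a bound on the expected error that holds for every distribution and needs no lower bound on the variances. In its sample error, the term $1/(m\lambda)$ is multiplied, up to logarithms, by the probability of the region where the signal is weak.

For the hinge loss, suppose that the noise exponent is $q$ and the regularization error is $O(\lambda^\beta)$. With a suitable $\lambda$, or with $\lambda$ chosen by hold-out, the scheme attains the rate $m^{-r}$, where $1/r=1/\beta+1/(q+1)$, up to a dimension-dependent power of $\log m$. When the kernels can be rescaled freely, no algorithm has a better exponent under these assumptions. Under bounded noise, one sequence $\lambda(m)$ serves all distributions. We also show that the new term is sharp up to logarithms, and that the bound fails for some families of just two non-Gaussian kernels.

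**Keywords:** Gaussian kernel, flexible variances, learning the kernel, support vector machine, noise condition, minimax rate

## 1. Introduction

Let $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R$ be Borel sets, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, be an independent sample from a distribution $\rho$ on $X\times Y$ with marginal $\rho_X$. A measurable loss $V:Y\times\mathbb R\to\mathbb R_+$ defines the error and the empirical error
$$\mathcal E(f)=\int V(y,f(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^mV(y_i,f(x_i)).$$

Write $\bar t=\max\{-1,\min\{1,t\}\}$. We call $V$ *clippable* if $\mathcal E(0)<\infty$, $V(y,\bar t)\le V(y,t)$ for all $y,t$, and every $V(y,\cdot)$ is 1-Lipschitz on $[-1,1]$. Other clipping levels and Lipschitz constants reduce to this case by rescaling. The target $f_\rho^V:X\to[-1,1]$ is a measurable function whose value at $x$ minimizes $t\mapsto\int V(y,t)\,d\rho(y|x)$. We denote the pointwise excess error by
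$$e(x,t)=\int\big\{V(y,t)-V(y,f_\rho^V(x))\big\}\,d\rho(y|x)\ge0,$$
and the regression function by $f_\rho(x)=\int y\,d\rho(y|x)$.

### 1.1 An Error Bound for the Multi-kernel Scheme

A matrix $A\in\mathbb R^{k\times n}$ gives the Gaussian kernel $K^A(x,x')=\exp\{-|A(x-x')|^2\}$, with reproducing kernel Hilbert space (RKHS) $\mathcal H_A$ and norm $\|\cdot\|_A$. For a nonempty set $\Sigma\subseteq\mathbb R^{k\times n}$ and $\lambda>0$, consider the scheme
$$\inf_{A\in\Sigma}\ \inf_{f\in\mathcal H_A}\big\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_A^2\big\}.\tag{1}$$
The infimum need not be attained. We let $f_{\mathbf z,\lambda}$ come from any measurable choice of a pair $(A,f)$ whose value is within $\lambda$ of it. The regularization error is
$$\widetilde{\mathcal D}(\lambda)=\inf_{A\in\Sigma}\ \inf_{f\in\mathcal H_A}\big\{\mathcal E(f)-\mathcal E(f_\rho^V)+\lambda\|f\|_A^2\big\}.$$

Ying and Zhou (2007) treated the matrices $\operatorname{diag}(1/\sigma_1,\dots,1/\sigma_n)$ with arbitrary $\sigma_i>0$. They showed that the union of the unit balls is a uniform Glivenko-Cantelli class although it is not precompact in $C(X)$. For the hinge loss they obtained a sample error of order $\lambda^{-1/2}m^{-1/4}$, up to logarithms. The pseudo-dimension bounds of Srebro and Ben-David (2006) and the Rademacher chaos bounds of Ying and Campbell (2010) lower this to $(m\lambda)^{-1/2}$. Wu et al. (2007) showed how low noise improves multi-kernel rates, but they assume covering number bounds in $C(X)$, and these fail when the variances can approach zero.

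These results leave open whether (1) chooses its kernel as well as someone who knows the distribution. The scheme has no explicit penalty on small variances, so it might use them to fit noise. We show that it can profit from doing so only where the following quantity is small.

**Definition 1** *The squared relative error between $t,u\in\mathbb R$ is*
$$\psi(t,u)=\Big(\frac{t-u}{|t|+|u|}\Big)^2\in[0,1],\qquad\psi(0,0)=0.$$
*The signal strength at $x\in X$ is*
$$w(x)=\inf\Big\{\frac{e(x,t)}{\psi(t,f_\rho^V(x))}:\ t\in[-1,1],\ t\ne f_\rho^V(x)\Big\}.$$

For the loss $(y-t)^2/4$ with $Y=[-1,1]$, this gives $w=f_\rho^2/4$. For the hinge loss it gives $w=|f_\rho|$, as we check below.

**Theorem 2** *There is a constant $C_k$, depending only on $k$, with the following property. Put*
$$L=C_k(\log m)^{k+2},\qquad\tau=\frac L{m\lambda}.$$
*For every $\rho$, every clippable loss, every nonempty $\Sigma\subseteq\mathbb R^{k\times n}$ and every $\lambda>0$,*
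$$\mathbb E\big[\mathcal E(\bar f_{\mathbf z,\lambda})-\mathcal E(f_\rho^V)\big]\le2\widetilde{\mathcal D}(\lambda)+\tau\,\rho_X\{w<\tau\}+4n\lambda.\tag{2}$$

Neither $X$ nor $\Sigma$ has to be bounded, and $\rho_X$ is arbitrary. If $w\ge w_0>0$ almost surely, the middle term vanishes as soon as $\lambda\ge L/(w_0m)$.

The reason for (2) is geometric. A function of norm $R$ in $\mathcal H_A$ can have size of order one on only $O(R^2)$ unit cells of the metric $|A(x-x')|$. On each cell it has polylogarithmically many degrees of freedom. Elsewhere it is close to zero, and predicting zero costs at least $w(x)$ where the target is nonzero. The norm therefore already charges for the degrees of freedom that a small variance makes available.

### 1.2 Optimal Rates for Classification

Take $Y=\{1,-1\}$ and the hinge loss $V(y,t)=(1-yt)_+$. The target is the Bayes rule $f_c=\operatorname{sgn}f_\rho$, where $\operatorname{sgn}0=1$. On $[-1,1]$ we have $e(x,t)=|f_\rho(x)|\,|t-f_c(x)|$. Also $\psi(t,\pm1)\le|t\mp1|$, with equality at $t=0$. Hence $w=|f_\rho|$.

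Let $\mathcal R$ be the misclassification error. As in Zhang (2004),
$$\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)=\int_{\{\operatorname{sgn}f\ne f_c\}}|f_\rho|\,d\rho_X\le\mathcal E(\bar f)-\mathcal E(f_c).\tag{3}$$

For $0\le q\le\infty$, $0<\beta\le1$ and $c\ge1$, let $\mathcal P(q,\beta,c)$ consist of the distributions satisfying
$$\rho_X\{|f_\rho|<t\}\le(ct)^q\quad\text{for all }t>0\tag{4}$$
and $\widetilde{\mathcal D}(\lambda)\le c\lambda^\beta$ for all $\lambda>0$. Condition (4) is the noise condition of Tsybakov (2004). For $q=\infty$ it means bounded noise: $|f_\rho|\ge1/c$ almost surely.

For the lower bounds, we call $\Sigma$ *scalable* if it contains a ray $\{tA:t>0\}$ with $A(X)$ infinite. The family of Ying and Zhou is scalable on every infinite $X$.

**Theorem 3** *Let $V$ be the hinge loss and define $r$ by*
$$\frac1r=\frac1\beta+\frac1{q+1}.$$

*(a) Let $\lambda_*=c(L/m)^{r/\beta}$. If $\rho\in\mathcal P(q,\beta,c)$ and $\lambda_*\le\lambda\le2\lambda_*$, then*
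$$\mathbb E\big[\mathcal R(\operatorname{sgn}f_{\mathbf z,\lambda})-\mathcal R(f_c)\big]\le13c^2n\,(L/m)^r.$$

*(b) Choose $\lambda\in\{2^{-j}:0\le j\le\log_2m\}$ to minimize the number of mistakes on a second independent sample of size $m$. Then the same bound holds, with 31 in place of 13, for all $q,\beta,c$ at once.*

*(c) If $\Sigma$ is scalable and $c\ge3$, every classifier $\mathcal C_{\mathbf z}$ learned from $m$ examples satisfies*
$$\sup_{\rho\in\mathcal P(q,\beta,c)}\mathbb E\big[\mathcal R(\mathcal C_{\mathbf z})-\mathcal R(f_c)\big]\ge m^{-r}/32.$$

The two earlier sample error bounds give the exponents $\beta/(4\beta+2)$ and $\beta/(2\beta+1)$, which never exceed $1/3$. The optimal exponent $r$ can be as large as 1. Under bounded noise $r=\beta$, and (2) shows that $\lambda=(\log m)^{k+3}/m$ attains it up to logarithms for all large $m$, with no validation.

Our last theorem shows that the middle term of (2) cannot be reduced by more than logarithmic factors. It also shows that (2) cannot be derived from a bound on the size of the kernel family.

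**Theorem 4** *Let $V$ be the hinge loss.*

*(a) Let $\Sigma$ be scalable and $0\le q<\infty$. There is $c_q>0$ such that, whenever $1\le m\lambda\le c_qm^{1/(q+2)}$, some $\rho\in\mathcal P(q,1,1)$ satisfies*
$$\mathbb E\big[\mathcal R(\operatorname{sgn}f_{\mathbf z,\lambda})-\mathcal R(f_c)\big]\ge c_q(m\lambda)^{-(q+1)}.$$

*(b) Let $1\le m\lambda\le\sqrt m/20$. There are two kernels bounded by 1 on a finite set, and a distribution with $|f_\rho|\ge1/2$, such that scheme (1) over these two kernels has $\widetilde{\mathcal D}(\lambda')\le\lambda'$ for all $\lambda'>0$, and yet*
$$\mathbb E\big[\mathcal R(\operatorname{sgn}f_{\mathbf z,\lambda})-\mathcal R(f_c)\big]\ge\frac1{2560\,m\lambda}.$$

Section 2 gives two examples. Section 3 describes functions in Gaussian spaces by finitely many parameters, and Section 4 uses this description to prove Theorem 2. Theorems 3 and 4 are proved in Section 5, and the examples in Section 6.

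## 2. Applications to Classification: Two Examples

The exponent in Theorem 3 depends on the geometry of $\rho$ only through $\widetilde{\mathcal D}$. Any structure that some kernel in the family can exploit therefore improves the rate. The first example has unknown relevant directions, each with its own smoothness.

**Example 1** *Assume (4) with $q<\infty$. Let $f_\rho(x)=h(Ux)$, where $U\in\mathbb R^{d\times n}$, $d\le k$, $U(X)\subseteq[0,1]^d$, and*
$$|h(u)-h(v)|\le c\sum_{i=1}^d|u_i-v_i|^{s_i}\quad\text{on }\mathbb R^d,\qquad0<s_i\le1.$$
*Put $\nu=\sum_i1/s_i$. Take $\Sigma=\mathbb R^{k\times n}$; when $U=I$, the positive diagonal matrices suffice. With $\lambda$ chosen as in Theorem 3(b),*
$$\mathbb E\big[\mathcal R(\operatorname{sgn}f_{\mathbf z,\lambda})-\mathcal R(f_c)\big]\le C\,n\,(L/m)^{\frac{q+1}{q+2+\nu}},$$
*where $C$ depends only on $c,q,d$ and the $s_i$. For $X=[0,1]^n$ and $c\ge4$, no algorithm has a better exponent over this class.*

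When $U=I$ and the $s_i$ are equal, this is the minimax exponent that Audibert and Tsybakov (2007) found under their mild density assumption. Here the algorithm is told none of $U$, $d$, $s_i$ and $q$, only the bound $k$.

The second example concerns inputs of low intrinsic dimension. Let $X_\pm=\{x\in X:\pm f_\rho(x)>0\}$, and put $\Delta(x)=\operatorname{dist}(x,X_\mp)$ for $x\in X_\pm$.

**Example 2** *Let $k=n$ and $\Sigma\supseteq\{I/\sigma:\sigma>0\}$, and assume (4). Suppose that for some $d,\alpha>0$, the set $X$ is covered by $c\sigma^{-d}$ balls of radius $\sigma$ for each $\sigma\le1$, and*
$$\int_{\{\Delta\le t\}}|f_\rho|\,d\rho_X\le ct^\alpha\quad\text{for all }t>0.$$
*Take $\lambda=\lambda_*$ with $\beta=\alpha/(\alpha+d)$. Then*
$$\mathbb E\big[\mathcal R(\operatorname{sgn}f_{\mathbf z,\lambda})-\mathcal R(f_c)\big]=O\big((\log m)^{n/2}(L/m)^r\big),\qquad r=\frac{\alpha(q+1)}{\alpha(q+2)+d(q+1)}.$$

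This exponent is known for a Gaussian support vector machine whose variance is set from knowledge of $\rho$ or by validation. See Steinwart and Christmann (2008, Chapter 8) for $d=n$ and Hamm and Steinwart (2021) in general; both build on Steinwart and Scovel (2007). Ying and Zhou put (1) forward as a way to choose the kernel without such knowledge. Example 2 shows that this costs nothing in the exponent.

Their own classification example has a separable distribution with separation exponent $\theta$. There $|f_\rho|=1$, and $\beta=\theta/(2+\theta)$ by Chen et al. (2004). With $\lambda=L/m$, which does not depend on $\theta$, Theorem 2 raises their exponent from $\theta/(4+6\theta)$ to $\theta/(2+\theta)$.

Some related results concern different questions. Blanchard et al. (2008) prove oracle inequalities for the hinge loss under bounded noise, with a penalty calibrated to the capacity of the kernel. For the least square loss, Chen et al. (2023) show that minimizing over matrices favors low rank at fixed $\lambda$, and Huang et al. (2025) give rates for matrices of bounded norm.

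Our results are statistical. Problem (1) is not convex in $A$, and we do not address the cost of solving it. We also do not claim that the power of $\log m$, or the factor $n$, is optimal.

## 3. Reducing the Hypothesis Set to Finite Descriptions

Let $\mathcal G_k$ be the RKHS of $\exp\{-|u-v|^2\}$ on $\mathbb R^k$. Its norm is invariant under translations. The space $\mathcal H_A$ consists of the functions $f(x)=F(Ax)$ with $F\in\mathcal G_k$, and $\|f\|_A$ is the least norm of such an $F$. We need three standard facts, proved in Appendix A. Estimates like (c) go back to Zhou (2002).

**Lemma 5** *Let $F\in\mathcal G_k$.*

*(a) $|F(u)-F(v)|\le\sqrt2\,\|F\|\,|u-v|$.*

*(b) If $|u_s-u_{s'}|_\infty>1$ for all $s\ne s'$, then $\sum_sF(u_s)^2\le3^k\|F\|^2$.*

*(c) For $0<\delta\le1/2$, the unit ball of $\mathcal G_k$ has a $\delta$-net in $C([-1,1]^k)$ with at most $\exp\{C_k'\log^{k+1}(1/\delta)\}$ elements.*

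The usual use of (c) is to cover the whole domain by cells of the kernel's width (van der Vaart and van Zanten, 2009; Hamm and Steinwart, 2021). The number of cells then blows up as the variances shrink. We cover only the set where the function is large, so that its norm controls the number of cells.

**Lemma 6** *Fix $x_1,\dots,x_m\in X$. There are a number $B=C_k''(\log m)^{k+1}\ge1$ and finite sets $\mathcal A_0,\mathcal A_1,\ldots\subset\mathbb R^m$ with*
$$\log|\mathcal A_N|\le(n+N)B$$
*such that the following holds. For every $A\in\mathbb R^{k\times n}$ and $f\in\mathcal H_A$ with $\|f\|_A^2\le m$, there are integers $N_j\ge0$ and vectors $a^j\in\mathcal A_{N_j}$, $j\ge1$, satisfying*
$$\sum_{j\ge1}4^{-j}N_j\le\tfrac43\,3^k\|f\|_A^2\tag{5}$$
*and, for all $i$ and $j$,*
$$\text{either }\ |a_i^j-f(x_i)|\le m^{-2},\qquad\text{or }\ a_i^j=0\text{ and }|f(x_i)|\le2^{-j}.\tag{6}$$

**Proof** We first discretize $A$. Let $M=3km^3$, and let $Q(t)$ be $\lfloor Mt\rfloor/M$ clipped to $[-2,2]$. Applying $Q$ to each coordinate, associate with $A$ the array
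$$g_{il}=Q\big(A(x_i-x_l)\big),\qquad1\le i,l\le m.$$
It has the two properties
$$|A(x_i-x_l)|_\infty\le1\ \Longrightarrow\ |g_{il}|_\infty\le1\ \Longrightarrow\ |A(x_i-x_l)-g_{il}|_\infty\le1/M.\tag{7}$$
A row of $A$ affects the array only through the truth values of at most $4Mm^2$ affine inequalities in $n$ variables. These truth values form a class of VC dimension at most $n$. By Sauer's lemma (see Dudley, 1999), they take at most $(4Mm^2+1)^n$ patterns. So at most $(4Mm^2+1)^{nk}$ arrays occur.

Let $\mathcal N$ be a $1/(2m^2)$-net in $C([-1,1]^k)$ for the ball of radius $\sqrt m$ in $\mathcal G_k$, as given by Lemma 5(c). An array $g$, indices $l_1,\dots,l_N\in\{1,\dots,m\}$ and functions $P_1,\dots,P_N\in\mathcal N$ define a vector $a\in\mathbb R^m$ as follows. If $|g_{il_s}|_\infty\le1$ for some $s$, take the first such $s$ and set $a_i=P_s(g_{il_s})$. Otherwise set $a_i=0$. Let $\mathcal A_N$ be the set of all these vectors. For a suitable $C_k''$,
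$$\log|\mathcal A_N|\le nk\log(4Mm^2+1)+N\big(\log m+\log|\mathcal N|\big)\le(n+N)B.$$

Now let $f=F(A\,\cdot)$ with $\|F\|=\|f\|_A\le\sqrt m$. Go through the indices $i$ in order of decreasing $|f(x_i)|$. Call $i$ a *center* if $|A(x_i-x_l)|_\infty>1$ for every earlier center $l$. Then each $i$ has a center $l$ with
$$|A(x_i-x_l)|_\infty\le1\quad\text{and}\quad|f(x_l)|\ge|f(x_i)|.\tag{8}$$
Let $N_j$ count the centers with $|f(x_l)|>2^{-j}$. Summing a geometric series gives
$$\sum_j4^{-j}N_j\le\frac43\sum_{\text{centers }l}f(x_l)^2,$$
so (5) follows from Lemma 5(b).

Define $a^j$ from the array of $A$ and these $N_j$ centers, choosing $P_s\in\mathcal N$ within $1/(2m^2)$ of $F(Ax_{l_s}+\cdot)$. If $a_i^j$ is defined as $P_s(g_{il_s})$, then (7) and Lemma 5(a) give
$$|a_i^j-f(x_i)|\le\frac1{2m^2}+\frac{\sqrt{2km}}M\le\frac1{m^2}.$$
Otherwise $a_i^j=0$. By (7), the center in (8) is then not among the $N_j$ chosen ones, so $|f(x_i)|\le2^{-j}$. ■

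## 4. Error Bound by Offset Rademacher Averages

Let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs. We use Rademacher averages with a negative offset, following Liang et al. (2015). Our offset is the relative error $\psi$.

### 4.1 Capacity in Relative Error

Let $T_\alpha$ denote clipping to $[-\alpha,\alpha]$, and define the layers $\phi_j=T_{2^{1-j}}-T_{2^{-j}}$ for $j\ge1$. Each $\phi_j$ is odd and 1-Lipschitz, vanishes on $[-2^{-j},2^{-j}]$, and satisfies $\phi_j(\bar t)=\phi_j(t)$. For every $J$,
$$\bar t=\sum_{j=1}^J\phi_j(t)+T_{2^{-J}}(t).\tag{9}$$

**Lemma 7** *For all $t,u\in\mathbb R$ and $j\ge1$, we have $(\phi_j(t)-\phi_j(u))^2\le16\cdot4^{-j}\,\psi(t,u)$.*

**Proof** Put $\alpha=2^{-j}$ and assume $t\ne u$. If $tu\le0$, then $\psi(t,u)=1$ and $|\phi_j(t)-\phi_j(u)|\le2\alpha$. By symmetry it remains to treat $0<u<t$. The difference is zero if $u\ge2\alpha$. Otherwise, with $t'=\min\{t,2\alpha\}$,
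$$0\le\phi_j(t)-\phi_j(u)\le t'-u\le4\alpha\,\frac{t'-u}{t'+u}\le4\alpha\,\frac{t-u}{t+u}.\qquad■$$

The next proposition says that, in relative error, the union of all the Gaussian balls of radius $R$ behaves like a class with about $R^2+n$ parameters, up to logarithms.

**Proposition 8** *Let $J=\lceil\log_2m\rceil$ and $L_0\ge48\cdot3^kJB$. For all $x_i\in X$, $u_i\in[-1,1]$ and $0<\theta\le1$,*
$$\mathbb E_\varepsilon\sup_{A\in\mathbb R^{k\times n},\,f\in\mathcal H_A}\Big\{\sum_{i=1}^m\varepsilon_i\big(\bar f(x_i)-u_i\big)-\theta\sum_{i=1}^m\psi\big(\bar f(x_i),u_i\big)-\frac{L_0}\theta\|f\|_A^2\Big\}\le\frac{nL_0}\theta.$$

**Proof** If $\|f\|_A^2>m$, the expression in braces is negative. For the other functions we bound it by one nonnegative random variable.

For $1\le j\le J$ put $\theta_j=4^j\theta/(16J)$. For $a\in\mathbb R^m$ put $v_j(a)=(\phi_j(a_i)-\phi_j(u_i))_{i=1}^m$. Define
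$$Z_j=\sup_{N\ge0}\ \max_{a\in\mathcal A_N}\Big(\theta_j\,\varepsilon\cdot v_j(a)-\tfrac12\theta_j^2|v_j(a)|^2-(n+N)B-N\Big)_+.$$
Since $\mathbb E e^{\varepsilon\cdot v}\le e^{|v|^2/2}$ and $t_+\le e^t$, the cardinality bound in Lemma 6 gives $\mathbb EZ_j\le\sum_{N\ge0}e^{-N}\le2$.

Fix $A$ and $f$ with $\|f\|_A^2\le m$, and write $\mathbf f=(f(x_i))_{i=1}^m$. The last term of (9) contributes at most $2m2^{-J}\le2$ to the Rademacher sum. By Lemma 7,
$$\sum_i\varepsilon_i\big(\bar f(x_i)-u_i\big)-\theta\sum_i\psi\big(\bar f(x_i),u_i\big)\le2+\sum_{j=1}^J\big\{\varepsilon\cdot v_j(\mathbf f)-\theta_j|v_j(\mathbf f)|^2\big\}.\tag{10}$$

Take $a^j$ and $N_j$ from Lemma 6. In both cases of (6), $|v_j(\mathbf f)-v_j(a^j)|_\infty\le m^{-2}$. In particular $|v_j(\mathbf f)|^2\ge\frac12|v_j(a^j)|^2-m^{-3}$. Since $\theta_j\le m^2/4$,
$$\varepsilon\cdot v_j(\mathbf f)-\theta_j|v_j(\mathbf f)|^2\le\varepsilon\cdot v_j(a^j)-\frac{\theta_j}2|v_j(a^j)|^2+\frac2m\le\frac{Z_j+nB+2BN_j}{\theta_j}+\frac2m.$$
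Sum over $j$ and apply (5). The right side of (10) is at most
$$4+\frac{16J}\theta\sum_{j=1}^J4^{-j}(Z_j+nB)+\frac{128\cdot3^kJB}{3\theta}\|f\|_A^2.$$
The last term is at most $(L_0/\theta)\|f\|_A^2$. The first two terms do not depend on $(A,f)$, and their expectation is at most $4+16JnB/\theta\le nL_0/\theta$. ■

### 4.2 Sample Error Estimate

We use the contraction principle in the form given by Meir and Zhang (2003). Its short proof is recalled in Appendix A.

**Lemma 9** *Let $H_1,\dots,H_m$ be $\kappa$-Lipschitz on $[-1,1]$. On an arbitrary index set, let $t_i(\cdot)$ take values in $[-1,1]$ and let $\Omega(\cdot)\ge0$. Then*
$$\mathbb E_\varepsilon\sup_f\Big\{\sum_i\varepsilon_iH_i(t_i(f))-\Omega(f)\Big\}\le\mathbb E_\varepsilon\sup_f\Big\{\kappa\sum_i\varepsilon_it_i(f)-\Omega(f)\Big\}.$$

**Proof of Theorem 2.** Choose $C_k$ so that $L_0=L/32$ is allowed in Proposition 8 for all $m\ge2$. In particular $L\ge\max\{1,\log m\}$. Write $u=f_\rho^V$, and let $P$ and $P_m$ denote integration with respect to $\rho$ and the empirical measure.

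We have $w(x)\le|u(x)|\le1$. To see this, take $t=0$ in Definition 1 if $u(x)\ne0$, and let $t\to0$ if $u(x)=0$. The left side of (2) is at most 2, so we may assume $\tau\le8$.

Define $\psi_x(t)=\psi(t,u(x))$ if $w(x)\ge\tau$, and $\psi_x(t)=1$ otherwise. For $t\in[-1,1]$,
$$\psi(t,u(x))\le\psi_x(t),\qquad\tau\psi_x(t)\le e(x,t)+\tau\mathbf 1\{w(x)<\tau\}.\tag{11}$$
For $v\ne0$, differentiation shows that $\psi(\cdot,v)$ is $4/|v|$-Lipschitz. Since $w(x)\ge\tau$ implies $|u(x)|\ge\tau$, the function $\frac\tau4\psi_x$ is 1-Lipschitz for every $x$.

Put
$$\ell_f(x,y)=V(y,\bar f(x))-V(y,u(x)),\qquad b_f(x)=\tfrac\tau4\psi_x(\bar f(x)),$$
$$S=\sup_{A\in\mathbb R^{k\times n},\,f\in\mathcal H_A}\big\{(P-P_m)\ell_f-2Pb_f-\lambda\|f\|_A^2\big\}.$$
The supremum can be taken over a countable dense subset of $\mathbb R^{k\times n}\times\mathcal G_k$, so $S$ is measurable. By (11), $2Pb_f\le\frac12P\ell_f+\frac\tau2\rho_X\{w<\tau\}$. Hence every pair $(A,f)$ satisfies
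$$P\ell_f\le2\big(P_m\ell_f+\lambda\|f\|_A^2\big)+\tau\rho_X\{w<\tau\}+2S.\tag{12}$$

Clipping does not increase the loss. So for the pair selected by (1), and for any fixed $A'\in\Sigma$ and $f'\in\mathcal H_{A'}$,
$$P_m\ell_f+\lambda\|f\|_A^2\le\mathcal E_{\mathbf z}(f')-\mathcal E_{\mathbf z}(u)+\lambda\|f'\|_{A'}^2+\lambda.$$
The expectation of the left side is therefore at most $\widetilde{\mathcal D}(\lambda)+\lambda$. By (12), it remains to prove $\mathbb ES\le n\lambda$.

We use the identity
$$(P-P_m)\ell_f-2Pb_f=(P-P_m)(\ell_f-b_f)-(P+P_m)b_f.$$
By Jensen's inequality, replacing $P$ with the empirical measure $P_m'$ of an independent sample can only increase the expected supremum. The term $(P_m'+P_m)b_f$ is unchanged when corresponding points of the two samples are exchanged. Introducing random signs and splitting the supremum in two gives
$$\mathbb ES\le\frac2m\,\mathbb E\sup_{A,f}\Big\{\sum_i\varepsilon_i(\ell_f-b_f)(x_i,y_i)-\sum_ib_f(x_i)-\frac{m\lambda}2\|f\|_A^2\Big\}.$$
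Each $(\ell_f-b_f)(x_i,y_i)$ is a 2-Lipschitz function of $\bar f(x_i)$. Apply Lemma 9, subtract the centered variable $2\sum_i\varepsilon_iu(x_i)$, and use the first inequality in (11). This yields
$$\mathbb ES\le\frac4m\,\mathbb E\sup_{A,f}\Big\{\sum_i\varepsilon_i\big(\bar f(x_i)-u(x_i)\big)-\frac\tau8\sum_i\psi\big(\bar f(x_i),u(x_i)\big)-\frac{m\lambda}4\|f\|_A^2\Big\}.$$
With $\theta=\tau/8$ we have $L_0/\theta=m\lambda/4$. Proposition 8 now gives $\mathbb ES\le n\lambda$. ■

## 5. Upper and Lower Bounds for Classification

### 5.1 The Minimax Rate

**Proof of Theorem 3.** In (a) and (b) we may assume $L\le m$, since otherwise the bounds exceed 1.

(a) Since $1-r/\beta=r/(q+1)$, we have $c\tau\le(L/m)^{r/(q+1)}$. By (4), the middle term of (2) is at most $(L/m)^r$, and it is zero if $q=\infty$. Also $2\widetilde{\mathcal D}(\lambda)\le4c^2(L/m)^r$ and $4n\lambda\le8cn(L/m)^r$. Now apply (3).

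(b) We use the standard hold-out argument (see Massart, 2007). Condition on $\mathbf z$. There are at most $m$ candidate classifiers $\mathcal C_j$. Put $\ell_j=\mathbf 1\{\mathcal C_j(x)\ne y\}-\mathbf 1\{f_c(x)\ne y\}$, and let $P_m'$ be the empirical measure of the second sample.

For $0<t\le1$, the inequality $e^{-s}\le1-s+s^2$ on $[-1,1]$ gives $Pe^{-t\ell_j/2}\le\exp\{-\frac t2P\ell_j+\frac{t^2}4P|\ell_j|\}$. Therefore
$$\mathbb E\max_j\Big\{(P-P_m')\ell_j-\frac t2P|\ell_j|\Big\}\le\frac{2\log m}{tm}.$$
Moreover $tP|\ell_j|\le P\ell_j+t\rho_X\{|f_\rho|<t\}$. The selected index $\hat\jmath$ minimizes $P_m'\ell_j$, so
$$\mathbb E\,P\ell_{\hat\jmath}\le2\min_jP\ell_j+t\rho_X\{|f_\rho|<t\}+\frac{4L}{tm}.$$
Take $t=c^{-1}(L/m)^{1/(q+2)}$. Since $r\le(q+1)/(q+2)$, the last two terms sum to at most $5c(L/m)^r$.

We have $\lambda_*\ge1/m$. If $\lambda_*\le1$, the grid meets $[\lambda_*,2\lambda_*]$, and (a) finishes the proof. If $\lambda_*>1$, the claimed bound exceeds 1.

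(c) We use Assouad's method. Put
$$\delta=m^{-r},\qquad\gamma=\delta^{1/(q+1)},\qquad N=\lceil m\delta\gamma\rceil,\qquad p=\frac\delta{2N\gamma},$$
with $\gamma=1$ when $q=\infty$. Then $m\delta\gamma=\delta^{1-1/\beta}\ge1$, so $N\le2\delta^{1-1/\beta}$. Also $Np\le1/2$ and $mp\gamma^2\le1/2$.

Let $\{tA\}$ be the ray in $\Sigma$, and choose $a_0,\dots,a_N\in X$ with distinct images under $A$. For $\omega\in\{\pm1\}^N$, let $\rho_\omega$ give mass $p$ to each $a_j$ with $j\ge1$, and set $f_\rho(a_j)=\omega_j\gamma$. Put the remaining mass at $a_0$, with $f_\rho(a_0)=1$. Condition (4) holds with constant 1, because $Np=\gamma^q/2$ if $q<\infty$, and $|f_\rho|=1$ if $q=\infty$.

As $t\to\infty$, the Gram matrix of $K^{tA}$ on these points tends to the identity. Testing with $K^{tA}(a_0,\cdot)$ and with $K^{tA}(a_0,\cdot)+\sum_j\omega_jK^{tA}(a_j,\cdot)$ gives, for $\lambda\le1$,
$$\widetilde{\mathcal D}(\lambda)\le\lambda+\min\{\delta,\lambda N\}\le\lambda+(\lambda N)^\beta\delta^{1-\beta}\le3\lambda^\beta.$$
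For $\lambda>1$ we use $\widetilde{\mathcal D}(\lambda)\le1$. Thus $\rho_\omega\in\mathcal P(q,\beta,3)$.

If $\omega$ and $\omega'$ differ in one coordinate, the Hellinger affinity of $\rho_\omega^m$ and $\rho_{\omega'}^m$ is
$$\big(1-p+p\sqrt{1-\gamma^2}\big)^m\ge1-mp\gamma^2\ge\tfrac12.$$
The two error probabilities of any test between them sum to at least half the squared affinity, hence to at least $1/8$. For uniformly random $\omega$, each $a_j$ with $j\ge1$ is thus classified against the Bayes rule with probability at least $1/16$. The average excess error is at least $Np\gamma/16=\delta/32$. ■

### 5.2 Sharpness of the Sample Error

**Proof of Theorem 4.** Write $\Lambda=m\lambda$.

(a) Put
$$b=72\Lambda,\qquad\gamma=\frac1{12b},\qquad p=\frac{b^2}m,\qquad N=\Big\lfloor\frac{\gamma^q}{2p}\Big\rfloor.$$
If $c_q$ is small enough, then $N\ge1$, and so $\gamma^q/4\le Np\le\gamma^q/2$. Use the distribution from the preceding proof, with these parameters and all $\omega_j=1$. Testing with $K^{tA}(a_0,\cdot)$ as $t\to0$ gives $\widetilde{\mathcal D}(\lambda')\le\lambda'$. Hence $\rho\in\mathcal P(q,1,1)$.

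Let $S_j$ be the sum of the labels observed at $a_j$, and let $S_j^-$ be its negative part. For $j\ge1$, $S_j$ has mean $b/12$ and variance $v\in[b^2/2,b^2]$. Its fourth central moment is at most $3v^2+4v\le4v^2$. Hölder's inequality gives $\mathbb E|S_j-\mathbb ES_j|\ge\sqrt v/2\ge b/3$. Consequently
$$\mathbb ES_j^-\ge\frac b6-\frac b{12}=6\Lambda,\qquad\mathbb E(S_j^-)^2\le b^2.$$

For every $f$ we have $m\mathcal E_{\mathbf z}(f)\ge m-\sum_{j=0}^NS_j\bar f(a_j)$. Compare $f_{\mathbf z,\lambda}$ with $\sum_j\operatorname{sgn}(S_j)K^{tA}(a_j,\cdot)$ and let $t\to\infty$. This gives
$$\sum_{j=0}^N\big(|S_j|-S_j\bar f_{\mathbf z,\lambda}(a_j)\big)\le\Lambda(N+2)\le3\Lambda N.$$
Every summand is nonnegative, and it is at least $S_j^-$ when $f_{\mathbf z,\lambda}(a_j)\ge0$. Let $W=\{j\ge1:f_{\mathbf z,\lambda}(a_j)<0\}$. Taking expectations and using the Cauchy–Schwarz inequality,
$$3\Lambda N\le\mathbb E\sum_{j\in W}S_j^-\le b\sqrt{N\,\mathbb E|W|}.$$
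Thus $\mathbb E|W|\ge N/576$. The expected excess error is at least $p\gamma\,\mathbb E|W|\ge\gamma^{q+1}/2304$, which proves (a) after decreasing $c_q$.

(b) Let $X=\{0,1,\dots,5m^2\}$. Give the point 0 mass $p=1/(1280\Lambda)$, with $f_\rho(0)=-1$. Spread the remaining mass uniformly over the other points, with $f_\rho=1/2$ there. Define
$$K^1(x,x')=f_c(x)f_c(x'),\qquad K^2(x,x')=\tfrac12\big(1+\mathbf 1\{x=x'\}\big)\,\mathbf 1\{x\ne0,\ x'\ne0\}.$$
The first kernel gives $\widetilde{\mathcal D}(\lambda')\le\lambda'$.

Let $m_0$ count the observations at 0, and let $m_-$ count the negative labels elsewhere. Note that $m\ge400$. By a union bound and the Markov and Chebyshev inequalities, the following hold together with probability at least $1/2$: the nonzero inputs are distinct, $m_0<m/(128\Lambda)$, and $m/8\le m_-\le m/2$. We work on this event.

The RKHS of $K^1$ consists of the multiples of $f_c$, and each has $m\mathcal E_{\mathbf z}\ge2m_-$. In the RKHS of $K^2$, take the function equal to $1-1/(4\Lambda)$ at the $m_-$ negatively labelled inputs and to 1 at the other nonzero points. Its squared norm is at most $2+m_-/(8\Lambda^2)$. So $m$ times its objective value is at most
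$$2m_-+m_0+2\Lambda-\frac{m_-}{8\Lambda}<2m_--\Lambda.$$
The scheme must therefore select $K^2$. Then $f_{\mathbf z,\lambda}(0)=0$, the point 0 is misclassified, and the excess error is at least $p$. ■

## 6. Error Rates for the Two Examples

We estimate the regularization error by smoothing the Bayes rule, as in Steinwart and Scovel (2007). Let $\xi$ have density $\pi^{-d/2}e^{-|\xi|^2}$ on $\mathbb R^d$. Let $b:\mathbb R^d\to[-1,1]$ be measurable and vanish outside a set of volume $v<\infty$. Then $F(u)=\mathbb E\,b(u+\xi)$ is an integral of kernel functions, so it lies in $\mathcal G_d$. It satisfies
$$|F|\le1,\qquad\|F\|^2=\pi^{-d}\iint b(u)b(u')e^{-|u-u'|^2}\,du\,du'\le v.\tag{13}$$

**Proof of Example 1.** For $t>0$ let $D=\operatorname{diag}(t^{1/s_i})$, and take
$$b(u)=\operatorname{sgn}h(Du)\,\mathbf 1\{Du\in[-1,2]^d\}.$$
Let $A$ be $D^{-1}U$ with $k-d$ zero rows added. By (13), $f(x)=F(D^{-1}Ux)$ satisfies $|f|\le1$ and $\|f\|_A^2\le3^dt^{-\nu}$.

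Put $W=c\sum_i|\xi_i|^{s_i}$. If $tW<|f_\rho(x)|$, then $Ux+D\xi$ lies in $[-1,2]^d$, and $h$ has the sign $f_c(x)$ there. Hence $|f(x)-f_c(x)|\le2\Pr\{tW\ge|f_\rho(x)|\}$. By (4),
$$\mathcal E(f)-\mathcal E(f_c)\le2\,\mathbb E\int_{\{|f_\rho|\le tW\}}|f_\rho|\,d\rho_X\le2c^qt^{q+1}\,\mathbb EW^{q+1}.$$
Taking $t=\lambda^{1/(q+1+\nu)}$ gives $\widetilde{\mathcal D}(\lambda)\le C\lambda^\beta$ with $\beta=(q+1)/(q+1+\nu)$. Theorem 3(b) applies with $r=(q+1)/(q+2+\nu)$.

For the lower bound, let $U$ select the first $d$ coordinates, and use the distributions from the proof of Theorem 3(c). Here $N=\lceil\gamma^{-\nu}\rceil$. The grid in $[0,1/2]^d$ with spacings $\gamma^{1/s_i}/2$ has at least $N$ points. Place $Ua_1,\dots,Ua_N$ on it, and put $Ua_0=(1,\dots,1)$. The prescribed values of $f_\rho$ are 4-Lipschitz for the metric $\sum_i|u_i-v_i|^{s_i}$, so they extend to a function $h$ on $\mathbb R^d$ with the same constant. The bound $m^{-r}/32$ therefore holds for this class. ■

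**Proof of Example 2.** For $0<\sigma\le1$ put $R^2=2\alpha\log(e/\sigma)$. Define $b_0$ on $\mathbb R^n$ to be zero outside the closed $R\sigma$-neighborhood of $X$. Inside it, let $b_0(x)=1$ if $\operatorname{dist}(x,X_+)\le\operatorname{dist}(x,X_-)$, and $b_0(x)=-1$ otherwise. Apply (13) in dimension $n$ to $b(u)=b_0(\sigma u)$. By the covering assumption, $f(x)=F(x/\sigma)$ satisfies $\|f\|_{I/\sigma}^2\le C\sigma^{-d}(R+1)^n$.

For $x\in X_+\cup X_-$, we have $b_0(x+\sigma\xi)=f_c(x)$ whenever $|\xi|\le R$ and $2\sigma|\xi|<\Delta(x)$. Since $\Pr\{|\xi|>R\}\le2^{n/2}e^{-R^2/2}$,
$$\mathcal E(f)-\mathcal E(f_c)\le2c\,\mathbb E(2\sigma|\xi|)^\alpha+2\Pr\{|\xi|>R\}\le C\sigma^\alpha.$$
For large $m$, taking $\sigma=\lambda_*^{1/(\alpha+d)}$ gives $\widetilde{\mathcal D}(\lambda_*)=O\big(\lambda_*^\beta(\log m)^{n/2}\big)$. The other two terms of (2) are bounded as in the proof of Theorem 3(a). ■

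## Appendix A.

For completeness we prove the two standard lemmas used above.

**Proof of Lemma 5.** (a) The squared distance between the kernel functions at $u$ and $v$ is $2-2e^{-|u-v|^2}\le2|u-v|^2$. Apply the reproducing property.

(b) The sum is at most $\|F\|^2$ times the norm of the Gram matrix, and that norm is at most the largest row sum. For fixed $s$, each cube $u_s+z+[0,1)^k$ with $z\in\mathbb Z^k$ contains at most one of the points. So every row sum is at most $\big(2\sum_{j\ge0}e^{-j^2}\big)^k\le3^k$.

(c) For a multi-index $\mu$ put $e_\mu(u)=(2^{|\mu|}/\mu!)^{1/2}u^\mu e^{-|u|^2}$. The kernel equals $\sum_\mu e_\mu(u)e_\mu(v)$. Each $F$ in the unit ball is therefore $\sum_\mu c_\mu e_\mu$ with $\sum_\mu c_\mu^2\le1$.

For $u\in[-1,1]^k$, the sum $\sum_{|\mu|>p}e_\mu(u)^2$ is the probability that a Poisson variable of mean $2|u|^2\le2k$ exceeds $p$. This is at most $e^{4k-p}$. With $p=\lceil4k+2\log(2/\delta)\rceil$, truncation at degree $p$ thus changes $F$ by at most $\delta/2$ on the cube.

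The remaining coefficients lie in a Euclidean unit ball of dimension at most $(p+1)^k$. That ball has a $\delta/2$-net with at most $(1+4/\delta)^{(p+1)^k}$ points. Since $\sum_\mu e_\mu(u)^2=1$, these points give the required net. ■

**Proof of Lemma 9.** Fix all signs except $\varepsilon_i$, and let $G(f)$ collect the terms that do not contain it. The average over $\varepsilon_i$ of the supremum equals
$$\tfrac12\sup_{f,f'}\big\{G(f)+G(f')+|H_i(t_i(f))-H_i(t_i(f'))|\big\}.$$
This does not decrease when $H_i(t)$ is replaced by $\kappa t$. Make the replacement for $i=1,\dots,m$ in turn. ■

## References

J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *The Annals of Statistics*, 35:608–633, 2007.

G. Blanchard, O. Bousquet, and P. Massart. Statistical performance of support vector machines. *The Annals of Statistics*, 36:489–531, 2008.

D. R. Chen, Q. Wu, Y. Ying, and D. X. Zhou. Support vector machine soft margin classifiers: Error analysis. *Journal of Machine Learning Research*, 5:1143–1175, 2004.

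Y. Chen, Y. Li, K. Liu, and F. Ruan. A theory of feature learning in kernel models. arXiv:2310.11736, 2023.

R. M. Dudley. *Uniform Central Limit Theorems*. Cambridge University Press, 1999.

T. Hamm and I. Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *The Annals of Statistics*, 49:3153–3180, 2021.

S. Huang, H. Labarrière, E. De Vito, T. Poggio, and L. Rosasco. Learning multi-index models with hyper-kernel ridge regression. arXiv:2510.02532, 2025.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *Proceedings of the 28th Conference on Learning Theory*, 2015.

P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

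N. Srebro and S. Ben-David. Learning bounds for support vector machines with learned kernels. In *Proceedings of the 19th Annual Conference on Learning Theory*, 2006.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

I. Steinwart and C. Scovel. Fast rates for support vector machines using Gaussian kernels. *The Annals of Statistics*, 35:575–607, 2007.

A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. *The Annals of Statistics*, 32:135–166, 2004.

A. W. van der Vaart and J. H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *The Annals of Statistics*, 37:2655–2675, 2009.

Q. Wu, Y. Ying, and D. X. Zhou. Multi-kernel regularized classifiers. *Journal of Complexity*, 23:108–134, 2007.

Y. Ying and C. Campbell. Rademacher chaos complexities for learning the kernel problem. *Neural Computation*, 22:2858–2886, 2010.

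Y. Ying and D. X. Zhou. Learnability of Gaussians with flexible variances. *Journal of Machine Learning Research*, 8:249–276, 2007.

T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *The Annals of Statistics*, 32:56–85, 2004.

D. X. Zhou. The covering number in learning theory. *Journal of Complexity*, 18:739–767, 2002.
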